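\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hS}{\widehat{\mathbf{S}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
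\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A nearly linear solver for Stokes--Brinkman systems\\ on quasi-uniform meshes of arbitrary domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preconditioner is constructed for mixed finite element discretizations of the equations $-\dv(\mu\nabla u)+\alpha u-\nabla p=f$, $\dv u-\beta p=g$. The mesh is shape regular and quasi-uniform with $N$ elements, and the finite element pair satisfies a local inf-sup condition. The setup, which is randomized, and each application take $N\log^{O(1)}N$ operations in exact arithmetic. With high probability, preconditioned MINRES converges at a fixed rate. Neither the cost nor the rate depends on the shape of the domain, on its inf-sup constant, or on the elementwise constant coefficients $\mu$, $\alpha$, $\beta$. The same holds for clamped linear elasticity with a shear modulus of bounded contrast, uniformly up to the incompressible limit. For other problems with the symmetric gradient, the bound on the cost grows with a Korn constant.

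The new ingredient is a sparse approximation of the divergence. For every $t\geq1$ it can be replaced, with an error $O(t)$ measured in the norms of two graph Laplacians, by an operator that involves only $O(N/t)$ elements. This leads to a sequence of low-rank modifications of a Laplacian, which are inverted by a W-cycle. No dense coarse problem is formed.
\end{abstract}

\noindent\textbf{Keywords:} preconditioner, Stokes equations, nearly incompressible elasticity, low-rank modification, graph Laplacian, multilevel method

\noindent\textbf{AMS classification:} 65F08, 65F10, 65N30, 65N55

\tableofcontents

\section{Introduction}

The subject of this article is the saddle point system
\begin{equation}\label{eq:system}
\cA\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},
\qquad \cA=\begin{pmatrix}\bA&\bB^\top\\ \bB&-\bC\end{pmatrix},
\end{equation}
obtained by discretizing, on a mesh of a domain $\omega\subset\R^d$ with $N$ elements, the equations
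\begin{equation}\label{eq:pde}
-\dv(\mu\nabla u)+\alpha u-\nabla p=f,\qquad \dv u-\beta p=g .
\end{equation}
They describe Stokes flow ($\alpha=\beta=0$), Brinkman and Darcy flow, and implicit time steps of unsteady Stokes flow. With the symmetric gradient in place of $\nabla u$, they describe linear elasticity with Lam\'e coefficient $\lambda=1/\beta$.

We are interested in geometries that are as complicated as the mesh allows, such as the pore space of a rock or a rubber bonded to a rigid skeleton. The aim is a bound on the total work, setup included, that is close to $N$ for every such geometry and all coefficients in \eqref{eq:pde}. For scalar diffusion this was achieved by Boman, Hendrickson and Vavasis \cite{BHV}, who reduce the problem to a graph Laplacian and call the solver of Spielman and Teng \cite{ST}. The same argument handles the block $\bA$. The difficulty is the Schur complement
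\[
\bS:=\bC+\bB\bA^{-1}\bB^\top .
\]

Spectral coarse spaces offer guarantees of a different kind. The condition number is prescribed, and the size of the coarse problem is an outcome of the computation \cite{GS,AJNT,BSSS}. Our starting point is the method of Gouarin and Spillane \cite{GS}. They replace a positive definite matrix by one with a more convenient structure, observe that the difference has low rank, and account for it with the Woodbury identity. This requires a dense second coarse space. In their elasticity tests its dimension rises from $12$ to $357$ as Poisson's ratio goes from $0.2$ to $0.49$, and they conclude by asking for sparser substitutes. Two questions follow. Can incompressibility be represented by low-rank modifications that are also sparse? If so, can these be inverted at nearly linear cost?

The classical preconditioners for $\bS$ are the pressure mass matrix \cite{SW} and its variants for unsteady or two-phase flow \cite{CC,OR}. Methods that are robust in Poisson's ratio are given in \cite{Sch,AHLZ}, among others. Their analysis relies on an inf-sup inequality whose constant depends on the geometry, and which degenerates already in a long channel \cite{CO}. Preconditioners designed for channels and tight pores \cite{MBF,PIOM} use a diffusion operator for the pressure. For constant coefficients such an operator gives $O(\operatorname{diam}(\omega)/h)$ iterations, hence about $N^{1+1/d}$ operations if $\omega$ fills a fixed fraction of a cube. Nested dissection applies to all coefficients and takes $O(N^{3/2})$ operations for $d=2$ and $O(N^2)$ for $d=3$, or somewhat fewer with fast matrix multiplication \cite{LRT,MT}. Laplacian techniques have been carried over to certain trusses, with exponents $5/4$ in the plane \cite{DS} and $5/3$ in space \cite{KPSZ}, while general trusses are as hard as arbitrary linear systems \cite{KZ}. We know of no published nearly linear bound for \eqref{eq:system} on arbitrary domains, even with $\mu=1$ and $\alpha=\beta=0$.

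Our main result, Theorem~\ref{th:main}, is such a bound. On a shape regular quasi-uniform mesh, and for a locally stable finite element pair, a randomized algorithm solves \eqref{eq:system} to relative accuracy $\delta$ in $N\log^{O(1)}N\,\log(1/\delta)$ arithmetic operations, uniformly in $\omega$, $\mu$, $\alpha$ and $\beta$. The construction has three steps.
\begin{itemize}
\item The divergence is written as a sum of Jacobians in which one argument is a coordinate function. Rounding the coordinates to a grid of width $2^jh$ gives a matrix $\bB_j$ with about $N/2^j$ nonzeros. The error is $O(2^j)$ with respect to a velocity Laplacian and a pressure Laplacian.
\item Both Laplacians are factorized approximately, with the unknowns that appear in $\bB_j$ ordered last. In the resulting variables, the $j$-th approximation of $\bS$ is a low-rank modification of a multiple of the identity, and the modification costs about $N/2^j$ to apply.
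\item Consecutive approximations differ by a factor close to $4$. Two Chebyshev steps per level are then just enough to control the condition number, and every level contributes about $N$ to the work.
\end{itemize}
The first step, and its combination with the other two, are the contributions of this article. Integration by parts of a Jacobian is classical \cite{Ball}, as is the use of a stream function to estimate a drift term \cite{FP}. The second step adapts the approximate elimination of \cite{KS,DKPRS} and the sparsification of \cite{SS}. The third is an algebraic multilevel iteration in the sense of Axelsson and Vassilevski \cite{AV}. In contrast with \cite{GS}, the method is not fully algebraic: it reads the mesh and the coefficients.

Section~\ref{sec:setting} describes the discretization. Section~\ref{sec:Bj} introduces the matrices $\bB_j$, and Section~\ref{sec:chol} the factorizations. The preconditioner is defined and analyzed in Section~\ref{sec:prec}. Section~\ref{sec:elast} deals with the symmetric gradient, for which the result depends on a Korn constant.

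\section{Mixed finite elements and grounded Laplacians}\label{sec:setting}

\subsection{Mesh, spaces and coefficients}

Fix $d\ge2$. Let $\cT$ be a conforming and shape regular mesh of $\omega$ whose $N$ elements are affine images of one reference simplex or cube. Any two elements are assumed to be linked by a chain of elements in which neighbours share a face. Nothing else is required of $\omega$. The diameters of an element $T$ and of a face $F$ are $h_T$ and $h_F$. Set
\[
h:=\min_T h_T,\qquad \rho:=\frac1N\sum_T\frac{h_T}{h},\qquad J:=\lceil\log_2(2\rho N)\rceil .
\]
Then $\operatorname{diam}(\omega)\le\sum_Th_T\le2^Jh$. A quasi-uniform mesh has $\rho=O(1)$. All results are stated for general $\rho$.

The boundary faces are divided in any way into a Dirichlet part $\Gamma_D$ and a natural part $\Gamma_N$. Let $\cF$ be the set of all faces, interior or not, that are not in $\Gamma_D$. Each $F\in\cF$ has a unit normal $n_F$, outward on $\Gamma_N$. The jump $[q]$ is the value of $q$ in the element that $n_F$ leaves minus its value in the element that $n_F$ enters. On $\Gamma_N$, $[q]:=q$.

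The velocity space is $X^d$, where the functions in $X$ are continuous and vanish on $\Gamma_D$. The pressure space $Y$ may be continuous or not. Both are built from fixed polynomial reference elements with nodal bases, whose shape functions sum to one. Functions are identified with their coefficient vectors.

The coefficients are any numbers $\mu_T,\alpha_T,\beta_T\ge0$ such that
\[
\eta_T:=\mu_T+\alpha_Th_T^2>0 .
\]
For a face $F$, let $\eta_F$ be the largest value of $\eta_T$ among the elements that contain $F$.

\begin{definition}[The discrete problem]\label{def:forms}
For $\sigma\in\{0,1\}$, the matrices $\bA$, $\bB$ and $\bC$ represent the forms
\[
a(u,v):=\sum_T\int_T\mu_T\nabla u:\nabla v+\alpha_T\,u\cdot v,\qquad
b(u,q):=\int_\omega q\dv u,
\]
\[
c(p,q):=\int_\omega\beta pq+\sigma\,s(p,q),
\]
where
\[
s(p,q):=\sum_T\frac{h_T^2}{\eta_T}\int_T\nabla p\cdot\nabla q+\sum_{F\in\cF}\frac{h_F}{\eta_F}\int_F[p][q].
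\]
\end{definition}

The choice $\sigma=0$ gives the usual mixed method and $\sigma=1$ a stabilized one. We suppose that $\Gamma_D\ne\emptyset$ or $\alpha\not\equiv0$, so that $\bA$ is symmetric positive definite (spd). If $\Gamma_N=\emptyset$ and $\beta\equiv0$, the free constant in the pressure is fixed by removing one basis function from $Y$. In all cases $s(p,p)+\int_\omega\beta p^2$ is then positive definite.

We write $\preceq$ for the order on symmetric matrices, $\|x\|_{\bX}^2=x^\top\bX x$, and $\|\cdot\|_T$, $\|\cdot\|_F$ for $L^2$ norms. The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $d$, the shape regularity, the reference elements and the constant $C_*$ below. The notation $\tO(\cdot)$ also hides a fixed power of $J$. An operation is an exact arithmetic operation, comparison, square root or integer part, or the draw of a uniform or Gaussian random number.

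\subsection{The local inf-sup condition}

\begin{assumption}[Local inf-sup condition]\label{ass:infsup}
There is a constant $C_*$ such that $s(p,p)\le C_*\|p\|_{\bS}^2$ for all $p\in Y$.
\end{assumption}

This is a weighted form of the mesh-dependent inequality used by Verf\"urth \cite{Ver}. It does not involve the inf-sup constant of $\omega$, as the next lemma shows. A \emph{bubble} of an element $T$ is a nonnegative function in $X$ that is supported in $T$ and vanishes on $\partial T$. A bubble of a face $F$ is a nonnegative function in $X$ that is supported in the elements containing $F$, vanishes on their other faces, and is not zero on $F$. Bubbles come from fixed functions on the reference element and have maximum $1$.

\begin{lemma}\label{lem:infsup}
Assumption~\ref{ass:infsup} holds, with $C_*$ depending only on $d$, the shape regularity and the reference elements, in each of the following cases.
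\begin{enumerate}
\item[(i)] $\sigma=1$.
\item[(ii)] The pressures have degree at most one on each element. The space $X$ contains a bubble of every face in $\cF$ on which a pressure can jump and, unless the pressures are piecewise constant, a bubble of every element.
\end{enumerate}
\end{lemma}

\begin{proof}
Case (i) is immediate. In case (ii) we use $b(v,p)\le\|v\|_{\bA}\|p\|_{\bS}$. Denote the bubbles by $\chi_T$ and $\chi_F$, and let $s_1:=\sum_Th_T^2\eta_T^{-1}\|\nabla p\|_T^2$. If $s_1\neq0$, take $v=-\sum_Th_T^2\eta_T^{-1}\chi_T\nabla p$. Then $b(v,p)\gtrsim s_1$ and $a(v,v)\lesssim s_1$, so $s_1\lesssim\|p\|_{\bS}^2$.

Next let $m_F$ be the $\chi_F$-weighted mean of $[p]$ on $F$, and set
\[
s_2:=\sum_Fh_F^d\eta_F^{-1}m_F^2,\qquad v:=\sum_Fh_F\eta_F^{-1}m_F\chi_Fn_F,
\]
where the sums run over the faces on which a pressure can jump. Since $\eta_T\le\eta_F$ for $F\subset T$, we have $a(v,v)\lesssim\sum_T\eta_Th_T^{-2}\|v\|_T^2\lesssim s_2$. Integration by parts gives
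\[
s_2\lesssim\sum_F\int_F[p]\,v\cdot n_F=b(v,p)+\sum_T\int_Tv\cdot\nabla p
\lesssim s_2^{1/2}\big(\|p\|_{\bS}+s_1^{1/2}\big).
\]
Hence $s_2\lesssim\|p\|_{\bS}^2$. Finally $h_F\|[p]-m_F\|_F^2\lesssim\sum_{T\supset F}h_T^2\|\nabla p\|_T^2$, so that $s(p,p)\lesssim s_1+s_2$.
\end{proof}

Case (ii) includes the $P_2$--$P_0$ pair for $d=2$, the $Q_2$--$P_1^{\mathrm{disc}}$ pair, and the MINI element when $\Gamma_N=\emptyset$.

\subsection{Reduction to two grounded Laplacians}

\begin{definition}[Grounded Laplacian]
Let $(e_i)_{i\in U}$ be the canonical basis of $\R^U$, and set $e_0:=0$ for an additional vertex $0$ called the ground. A grounded Laplacian on $U$ is a sum of matrices $w(e_i-e_k)(e_i-e_k)^\top$ with $w>0$ and distinct $i,k\in U\cup\{0\}$. Each term is called an edge, of weight $w$. Parallel edges are allowed.
\end{definition}

\begin{lemma}\label{lem:LM}
Under Assumption~\ref{ass:infsup}, two spd grounded Laplacians $\bL$ and $\bM$ with $O(N)$ edges can be computed in $O(N)$ operations, such that
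\[
\bL\simeq\bA,\qquad \|p\|_{\bM}^2\simeq s(p,p)+\int_\omega\beta p^2,\qquad \bS\simeq\bM+\bB\bL^{-1}\bB^\top .
\]
\end{lemma}

\begin{proof}
We compare local forms, as in \cite{BHV}. For a scalar finite element function $v$, scaling and equivalence of norms on the reference element give
\[
\|\nabla v\|_T^2\simeq h_T^{d-2}\sum_{i,k}(v_i-v_k)^2,\qquad \|v\|_T^2\simeq h_T^d\sum_iv_i^2,
\]
with sums over the nodes of $T$. The coefficient of a removed basis function is zero, so its node is identified with the ground. This takes care of $a$ and of all element terms for the pressure.

The face terms of $s$ may be replaced by
\[
\eta_F^{-1}\Big(h_F\|[p]\|_F^2+\sum_{T\supset F}h_T^2\|\nabla p\|_T^2\Big).
\]
This changes $s$ by a bounded factor because $\eta_F\ge\eta_T$. For an interior face, this form vanishes exactly when all coefficients in the two elements are equal. Two reference elements can be glued in finitely many ways, so it is equivalent to $\eta_F^{-1}h_F^d\sum(p_i-p_k)^2$ over these coefficients. For a face in $\Gamma_N$ it is definite, and equivalent to $\eta_F^{-1}h_F^d\sum p_i^2$. This defines $\bM$.

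The last equivalence follows from $\bC\lesssim\bM$, from $\bL\simeq\bA$, and from $\bM\lesssim\bS$, which is a consequence of Assumption~\ref{ass:infsup}.
\end{proof}

\section{New matrices $\bB_j$ that approximate the divergence}\label{sec:Bj}

Removing entries from $\bB$ would destroy its cancellations: constant velocities would no longer be divergence free. We modify the geometry instead, in a way that preserves these cancellations.

\subsection{Definition of $\bB_j$}

For $i\in\{1,\dots,d\}$ let $i':=i+1$ if $i<d$, and $d':=1$. In particular $i'\ne i$. For scalar functions $v$ and $\phi$, set
\[
\{v,\phi\}_i:=\partial_iv\,\partial_{i'}\phi-\partial_{i'}v\,\partial_i\phi .
\]
Then $\dv u=\sum_i\{u_i,x_{i'}\}_i$.

\begin{definition}[Rounded coordinates and the matrices $\bB_j$]\label{def:Bj}
Let $\xi\in\R^d$. For $0<j<J$, let $\phi^j:\overline\omega\to\R^d$ be the continuous piecewise linear map (multilinear on parallelotopes) whose value at each vertex $z$ is
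\[
\phi^j(z):=\xi+2^jh\left\lfloor\frac{z-\xi}{2^jh}\right\rfloor ,
\]
the integer part being taken componentwise. Let $\phi^0(x):=x$, and let $\phi^J$ be constant and equal to one of the vertices. For $0\le j\le J$, $\bB_j$ is the matrix of the form
\[
b_j(u,q):=\sum_{i=1}^d\int_\omega q\,\{u_i,\phi^j_{i'}\}_i .
\]
Let $\cT_j$ be the set of elements on which $\phi^j$ is not constant, and $N_j:=\#\cT_j$. Let $U_j$ and $P_j$ be the sets of velocity and pressure indices that belong to an element of $\cT_j$.
\end{definition}

By construction $\bB_0=\bB$ and $\bB_J=0$. The matrix $\bB_j$ vanishes outside $P_j\times U_j$ and has $O(N_j)$ nonzeros, and $\#U_j+\#P_j\lesssim N_j$. For $0<j<J$, an element is in $\cT_j$ exactly when its vertices do not all lie in one half-open cell of the grid $\xi+2^jh\mathbb Z^d$. These grids are nested, so
\[
\cT=\cT_0\supset\cT_1\supset\dots\supset\cT_J=\emptyset ,
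\]
and the sets $U_j$ and $P_j$ are nested too.

\begin{lemma}\label{lem:shift}
If $\xi$ is uniformly distributed in $[0,2^Jh)^d$, then $\E N_j\le d\rho N2^{-j}$ for every $j$. With probability at least $1/2$,
\begin{equation}\label{eq:count}
\sum_{j=0}^{J-1}2^jN_j\le2d\rho NJ .
\end{equation}
\end{lemma}

\begin{proof}
The cases $j=0$ and $j=J$ are clear. Otherwise, in each of the $d$ directions, the vertices of $T$ are separated by the grid with probability at most $h_T/(2^jh)$. Summing over $T$ gives the expectation, and \eqref{eq:count} follows from Markov's inequality.
\end{proof}

\subsection{The error bound}

The next estimate is the central one. Its constant depends neither on the domain nor on the coefficients.

\begin{theorem}[Sparse approximation of the divergence]\label{th:Bj}
For every $\xi$, every $0\le j\le J$ and all $(u,q)\in X^d\times Y$,
\[
|b(u,q)-b_j(u,q)|\lesssim2^j\,a(u,u)^{1/2}\,s(q,q)^{1/2}.
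\]
\end{theorem}

\begin{proof}
Fix $i$, and write $v:=u_i$ and $\psi:=x_{i'}-\phi^j_{i'}$. It suffices to bound $\int_\omega q\{v,\psi\}_i$.

The function $\psi$ is continuous and $|\psi|\le2^jh$. Indeed, $\psi=0$ if $j=0$, and $|\psi|\le\operatorname{diam}(\omega)$ if $j=J$. In the other cases $\psi$ is piecewise linear or multilinear with vertex values in $[0,2^jh)$.

On each element, let $w$ be the vector field with components $w_{i'}=\partial_iv$ and $w_i=-\partial_{i'}v$, all others being zero. Then $\dv w=0$ and $\{v,\psi\}_i=w\cdot\nabla\psi$, so
\[
\int_Tq\{v,\psi\}_i=\int_{\partial T}q\,\psi\,w\cdot n-\int_T\psi\,w\cdot\nabla q .
\]
The quantity $w\cdot n=(n_{i'}\partial_i-n_i\partial_{i'})v$ is a derivative of $v$ in a direction orthogonal to $n$. It depends only on the restriction of $v$ to the face. Since $v$ is continuous, $w\cdot n_F$ has the same value on both sides of an interior face $F$. Since $v=0$ on $\Gamma_D$, it vanishes there. Summing over the elements,
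\begin{equation}\label{eq:parts}
\int_\omega q\{v,\psi\}_i=\sum_{F\in\cF}\int_F[q]\,\psi\,w\cdot n_F-\sum_T\int_T\psi\,w\cdot\nabla q .
\end{equation}

Let $a_T$ be the contribution of $T$ to $a(u,u)$. The inverse inequality $h_T\|\nabla v\|_T\lesssim\|v\|_T$ gives $\eta_T\|\nabla v\|_T^2\lesssim a_T$. Because $|w|\le|\nabla v|$ and $h\le h_T$,
\[
\Big|\int_T\psi\,w\cdot\nabla q\Big|\le2^jh_T\|\nabla v\|_T\|\nabla q\|_T
\lesssim2^ja_T^{1/2}\Big(\frac{h_T^2}{\eta_T}\|\nabla q\|_T^2\Big)^{1/2}.
\]
On a face $F$ we are free to evaluate $w\cdot n_F$ from an element $T\supset F$ with $\eta_T=\eta_F$. The trace inequality for polynomials gives $\|w\cdot n_F\|_F\lesssim h_T^{-1/2}\|\nabla v\|_T$. Since $h_T\simeq h_F$,
\[
\Big|\int_F[q]\,\psi\,w\cdot n_F\Big|\lesssim2^jh_F^{1/2}\|\nabla v\|_T\|[q]\|_F
\lesssim2^ja_T^{1/2}\Big(\frac{h_F}{\eta_F}\|[q]\|_F^2\Big)^{1/2}.
\]
Each element is used a bounded number of times. Inserting both bounds in \eqref{eq:parts} and applying the Cauchy--Schwarz inequality completes the proof.
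\end{proof}

\begin{remark}
Theorem~\ref{th:Bj} and Lemma~\ref{lem:shift} show that, for any $t\ge1$, the matrix $\bM^{-1/2}\bB\bL^{-1/2}$ is within $O(t)$ of a matrix of rank $O(\rho N/t)$. So all but $O(\rho N/t)$ eigenvalues of $\bM^{-1}\bS$ are $O(t^2)$. One could fix $t$ and treat the exceptional modes by a Woodbury correction, in the spirit of \cite{GS}. For $t$ a power of $\log N$ that correction would be far too large to be handled as a dense matrix. This is why all the values $t=2^j$ are used together below.
\end{remark}

\section{Cholesky factors with small trailing blocks}\label{sec:chol}

We need approximate Cholesky factors of $\bL$ and $\bM$ whose blocks on $U_j$ and $P_j$ have $\tO(N_j)$ nonzeros. The two lemmas in this section are known in substance \cite{KS,DKPRS,SS}. Proofs are included to make clear that nothing depends on the range of the weights.

\emph{With high probability} means with probability at least $1-2^{-cJ}$, where $c$ can be made as large as desired by increasing the constants in the algorithm. Two results from \cite{Tropp} are used. If $\bK$ is a fixed and $\bX$ a random symmetric matrix, then
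\begin{equation}\label{eq:lieb}
\E\tr\exp(\bK+\bX)\le\tr\exp\big(\bK+\log\E e^{\bX}\big).
\end{equation}
If $\bX_k$ are independent matrices of order $n$ with $0\preceq\bX_k\preceq R\,\bI$ and $\sum_k\E\bX_k=\bI$, then for $0<\zeta<1$,
\begin{equation}\label{eq:chernoff}
\mathbb P\Big(\Big\|\sum_k\bX_k-\bI\Big\|>\zeta\Big)\le2n\,e^{-\zeta^2/(3R)} .
\end{equation}
In both lemmas, $\zeta:=1/(4J)$ and $\bL$ is any spd grounded Laplacian on a set $U$ with $m$ edges, where $\log m\lesssim J$. Note that $\#U\le m$.

\begin{lemma}[Approximate elimination]\label{lem:elim}
Let $U'\subset U$. With high probability, $\tO(m)$ operations produce an ordering of $U\setminus U'$, vectors $z_v$ for $v\in U\setminus U'$, and an spd grounded Laplacian $\bL'$ on $U'$, such that
\[
(1-\zeta)\bL\preceq\sum_vz_vz_v^\top+\bL'\preceq(1+\zeta)\bL .
\]
Each $z_v$ vanishes at the indices that precede $v$. The total number of nonzeros in the $z_v$ and of edges in $\bL'$ is $\tO(m)$.
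\end{lemma}

\begin{proof}
Let $R(i,k):=(e_i-e_k)^\top\bL^{-1}(e_i-e_k)$ be the effective resistance, which is a metric on $U\cup\{0\}$. Every edge of $\bL$ satisfies $wR(i,k)\le1$. Split each edge into $r$ equal parallel edges, where $r$ is chosen below. Then all edges satisfy
\begin{equation}\label{eq:leverage}
wR(i,k)\le1/r .
\end{equation}

\emph{One step.} Choose $v$ uniformly among the $n$ vertices of $U\setminus U'$ that remain. Let its edges lead to $a_1,\dots,a_l$, with weights $w_1,\dots,w_l$ and total weight $w$, and let $\bL_v$ be the sum of these edges. Set $z_v:=w^{-1/2}\sum_iw_i(e_v-e_{a_i})$, or $z_v:=0$ if $l=0$. Then
\[
\bL_v-z_vz_v^\top=\sum_{i<k}\frac{w_iw_k}{w}(e_{a_i}-e_{a_k})(e_{a_i}-e_{a_k})^\top .
\]
Delete $v$ and its edges. Independently for each $i$, draw $k$ with probability $w_k/w$ and, if $a_k\ne a_i$, add an edge between $a_i$ and $a_k$ of weight $w_iw_k/(w_i+w_k)$. The expected sum of the new edges is $\bL_v-z_vz_v^\top$. They satisfy \eqref{eq:leverage} because $R(a_i,a_k)\le(w_i^{-1}+w_k^{-1})/r$. The number of edges never exceeds $mr$. Repeat until only $U'$ is left, and call the remaining Laplacian $\bL'$.

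\emph{Accuracy.} Write $\overline{\bX}:=\bL^{-1/2}\bX\bL^{-1/2}$. At any stage let $\Delta:=\overline{\bX}-\bI$, where $\bX$ is the current Laplacian plus the terms $z_vz_v^\top$ found so far. For the analysis, freeze $\Delta$ as soon as $\|\Delta\|>\zeta$. Until then the current Laplacian is at most $2\bL$. Each edge has two ends, so $\overline{\bL}_v\preceq2\bI$ and $\E_v\overline{\bL}_v\preceq4\bI/n$.

Given $v$, the increment of $\Delta$ is $\sum_i(\bY_i-\E\bY_i)$, where the $\bY_i$ are independent, $0\preceq\bY_i\preceq\bI/r$ and $\sum_i\E\bY_i\preceq\overline{\bL}_v$. Let $\theta=\pm\sqrt{r/2}$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
\[
\log\E\,e^{\theta(\bY_i-\E\bY_i)}\preceq\theta^2\,\E\bY_i^2\preceq\tfrac12\E\bY_i ,
\]
and $e^x\le1+2x$ on $[0,1]$ gives $\log\E_v\exp(\overline{\bL}_v/2)\preceq4\bI/n$. Apply \eqref{eq:lieb} to each $\bY_i$ and then to the choice of $v$, using the monotonicity of $\tr\exp$. It follows that one step multiplies $\E\tr e^{\theta\Delta}$ by at most $e^{4/n}$. At the end $\E\tr e^{\theta\Delta}\le m\,e^{4(1+\log m)}$, whence
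\[
\mathbb P(\|\Delta\|>\zeta)\le2e^4m^5e^{-\zeta\sqrt{r/2}} .
\]
Taking for $r$ a large multiple of $J^4$ proves the spectral bounds with high probability. Counting ranks then shows that $\bL'$ is nonsingular on $U'$.

\emph{Cost.} The expected degree of $v$ is at most $2mr/n$, so the expected sum of the degrees is $O(mrJ)$. Abandon the attempt if twice this bound is exceeded. With high probability one of $O(J)$ independent attempts is completed, and a union bound over the attempts preserves the spectral bounds. Each sampled edge costs $O(J)$ operations.
\end{proof}

\begin{lemma}[Sparsification]\label{lem:sparse}
With high probability, $\tO(m)$ operations produce a grounded Laplacian $\bL'$ on $U$ with $O(J^3\,\#U)$ edges such that $(1-\zeta)\bL\preceq\bL'\preceq(1+\zeta)\bL$.
\end{lemma}

\begin{proof}
Write $\bL=\sum_kx_kx_k^\top$ with one term per edge, and let $\tau_k:=x_k^\top\bL^{-1}x_k$. Then $\sum_k\tau_k=\#U$. Lemma~\ref{lem:elim} with $U'=\emptyset$ gives a triangular matrix $\bZ$ with $|\bZ^{-1}x_k|^2\simeq\tau_k$. Let $\boldsymbol\Gamma$ be a normalized Gaussian matrix with $O(J)$ rows. By the Johnson--Lindenstrauss lemma, $\tilde\tau_k:=|\boldsymbol\Gamma\bZ^{-1}x_k|^2\simeq\tau_k$ for all $k$ with high probability. The matrix $\boldsymbol\Gamma\bZ^{-1}$ takes $O(J)$ triangular solves, after which each $\tilde\tau_k$ costs $O(J)$.

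Keep edge $k$ independently with probability $\pi_k:=\min(1,CJ^3\tilde\tau_k)$, where $C$ is a large constant, and divide its weight by $\pi_k$. The spectral bounds follow from \eqref{eq:chernoff}, the edges with $\pi_k=1$ being regarded as sums of small deterministic terms. The number of edges follows from the scalar Chernoff bound.
\end{proof}

We now return to the matrices of Lemma~\ref{lem:LM}.

\begin{theorem}[Ordered factorizations]\label{th:chol}
With high probability, $\tO(N)$ operations produce orderings of the velocity and pressure indices, in which every $U_j$ and every $P_j$ is a final segment, and lower triangular matrices $\bZ$ and $\bG$ such that
\[
e^{-1}\bL\preceq\bZ\bZ^\top\preceq e\,\bL,\qquad e^{-1}\bM\preceq\bG\bG^\top\preceq e\,\bM .
\]
Their trailing blocks $\bZ_j$ on $U_j\times U_j$ and $\bG_j$ on $P_j\times P_j$ have $\tO(N_j)$ nonzeros.
\end{theorem}

\begin{proof}
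Start from $\bL_0:=\bL$. Given $\bL_j$ on $U_j\neq\emptyset$, apply Lemma~\ref{lem:elim} with $U'=U_{j+1}$. If $U_{j+1}\neq\emptyset$, apply Lemma~\ref{lem:sparse} to the remaining Laplacian and call the result $\bL_{j+1}$. Each $\bL_j$ has $O(J^3N_j)$ edges, so stage $j$ takes $\tO(N_j)$ operations and creates as many nonzeros.

Let the columns of $\bZ$ be all the vectors $z_v$ in the order of elimination. The block $\bZ_j$ consists of the columns from stages $j,\dots,J-1$, and $\sum_{i\ge j}N_i\le JN_j$. Each stage changes the sum of the current Laplacian and of the terms $z_vz_v^\top$ by a factor between $(1-\zeta)^2\ge e^{-1/J}$ and $(1+\zeta)^2\le e^{1/J}$. There are at most $J$ stages, which gives the bounds for $\bZ$. The construction of $\bG$ is identical.
\end{proof}

\section{A multilevel preconditioner for $\cA$}\label{sec:prec}

From now on $\xi$ satisfies \eqref{eq:count}, and $\bZ$ and $\bG$ are as in Theorem~\ref{th:chol}. The rest of the construction is deterministic.

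\subsection{A sequence of low-rank modifications}

Set $\bW_j:=\bG^{-1}\bB_j\bZ^{-\top}$ and $\hS:=\bI+\bW_0\bW_0^\top$. By Lemma~\ref{lem:LM} and Theorem~\ref{th:chol},
\begin{equation}\label{eq:equiv}
\bA\simeq\bZ\bZ^\top,\qquad\bS\simeq\bG\,\hS\,\bG^\top .
\end{equation}
Theorem~\ref{th:Bj} gives $|q^\top(\bB-\bB_j)u|\lesssim2^j|\bZ^\top u|\,|\bG^\top q|$. So there is a constant $1\le\gamma\lesssim1$ such that
\begin{equation}\label{eq:W}
\|\bW_0-\bW_j\|\le\gamma2^j\qquad(0\le j\le J).
\end{equation}

The inverse of a lower triangular matrix preserves the set of vectors supported in a final segment, and acts on them as the inverse of the trailing block. Therefore $\bW_j$ vanishes outside $P_j\times U_j$, where it equals $\bG_j^{-1}(\bB_j)_{P_j\times U_j}\bZ_j^{-\top}$. This block is in general dense, but it can be applied, as can its transpose, in $\tO(N_j)$ operations.

\begin{definition}[Level matrices]
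For $0\le j\le J$, let $t_j:=3\gamma J\,2^j$ and $\hS_j:=t_j^2\,\bI+\bW_j\bW_j^\top$.
\end{definition}

In particular $\hS\preceq\hS_0\preceq t_0^2\,\hS$ and $\hS_J=t_J^2\,\bI$.

\begin{lemma}\label{lem:levels}
For $0\le j<J$, it holds that $e^{-1/J}\,\hS_j\preceq\hS_{j+1}\preceq4e^{1/J}\,\hS_j$.
\end{lemma}

\begin{proof}
The matrix $\bX:=t_{j+1}^2\bI+\bW_j\bW_j^\top$ satisfies $\hS_j\preceq\bX\preceq4\hS_j$. For any $x$, the numbers $\|x\|_{\bX}$ and $\|x\|_{\hS_{j+1}}$ are the Euclidean norms of $(t_{j+1}x,\bW_j^\top x)$ and $(t_{j+1}x,\bW_{j+1}^\top x)$. Both are at least $t_{j+1}|x|$. By \eqref{eq:W} they differ by at most
\[
\|\bW_j-\bW_{j+1}\|\,|x|\le3\gamma2^j|x|=\frac{t_{j+1}|x|}{2J}.
\]
The ratio of their squares, in either order, is thus at most $(1+1/(2J))^2\le e^{1/J}$.
\end{proof}

\subsection{The W-cycle}

\begin{definition}[W-cycle]\label{def:cycle}
Let $\bH_J:=t_J^{-2}\bI$ and $\kappa_J:=1$. For $j=J-1,\dots,0$, set
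\[
k_j:=4e^{2/J}\kappa_{j+1},\qquad\vartheta_j:=1+\frac1{k_j},\qquad\kappa_j:=\frac{(k_j+1)^2}{4k_j},
\]
and
\[
\bH_j:=\frac4{\vartheta_j^2}\,\bK_j\big(\vartheta_j\bI-\hS_j\bK_j\big),\qquad\text{where }\bK_j:=e^{-1/J}\bH_{j+1}.
\]
\end{definition}

\begin{theorem}[Spectral bounds and cost of the W-cycle]\label{th:cycle}
The matrices $\bH_j$ are spd and satisfy
\begin{equation}\label{eq:cycle}
\bH_j\preceq\hS_j^{-1}\preceq\kappa_j\bH_j,\qquad\kappa_j\le e^2(J+1).
\end{equation}
One application of $\bH_0$ takes $\tO(\rho N)$ operations.
\end{theorem}

\begin{proof}
Symmetry is clear, and the matrix inequalities hold for $j=J$. Suppose that they hold for $j+1$. By Lemma~\ref{lem:levels},
\[
\bK_j\preceq e^{-1/J}\hS_{j+1}^{-1}\preceq\hS_j^{-1}\preceq4e^{1/J}\hS_{j+1}^{-1}\preceq k_j\bK_j .
\]
So the eigenvalues of $\bK_j\hS_j$ lie in $[1/k_j,1]$. Those of $\bH_j\hS_j$ are their images under $x\mapsto4x(\vartheta_j-x)/\vartheta_j^2$. On that interval this parabola has maximum $1$. Its minimum is reached at both ends and equals $4k_j/(k_j+1)^2=1/\kappa_j$. This proves the matrix inequalities for $j$. Moreover
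\[
\kappa_j=\frac{k_j}4+\frac12+\frac1{4k_j}\le e^{2/J}\kappa_{j+1}+1,
\]
and at most $J$ steps of this recurrence give $\kappa_j\le e^2(J+1)$.

By induction, $\bH_j$ is block diagonal with respect to $P_j$ and its complement, and it is a multiple of the identity on the complement. These scalars are computed beforehand. Applying the block of $\bH_j$ on $P_j$ requires two applications of the block of $\bH_{j+1}$ on $P_{j+1}$, one application of the block of $\hS_j$ on $P_j$, and $O(N_j)$ further operations. The recursion stops when $P_j$ is empty. Level $j$ is visited at most $2^j$ times, so the total is $\tO(\sum_j2^jN_j)$. By \eqref{eq:count} this is $\tO(\rho N)$.
\end{proof}

\begin{remark}
The factor $J$ in $t_j$ is what makes the ratio of the bounds in Lemma~\ref{lem:levels} equal to $4+O(1/J)$. With a fixed ratio above $4$, the numbers $\kappa_j$ would grow exponentially with the number of levels. With three steps per level, the bound on the cost would.
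\end{remark}

\subsection{Main result}

Let $\cD:=\diag(\bA,\bS)$. The error is measured in the natural norm $\|(u,p)\|_{\cD}^2=\|u\|_{\bA}^2+\|p\|_{\bS}^2$.

\begin{theorem}[Nearly linear solver]\label{th:main}
Consider the discretization of Section~\ref{sec:setting} under Assumption~\ref{ass:infsup}. With probability at least $1-1/N$, a setup of $\tO(N)$ operations produces a block diagonal spd preconditioner $\cH$ with the following properties.
\begin{enumerate}
\item[(i)] $\cH\simeq\cD^{-1}$, and every eigenvalue of $\cH\cA$ has absolute value $\simeq1$.
\item[(ii)] One application of $\cH$ takes $\tO(\rho N)$ operations.
\item[(iii)] For every right-hand side and every $0<\delta\le1/2$, MINRES preconditioned by $\cH$ finds, in $\tO(\rho N\log(1/\delta))$ operations, a vector $x$ with $\|x-x_*\|_{\cD}\le\delta\|x_*\|_{\cD}$, where $x_*$ solves \eqref{eq:system}.
\end{enumerate}
None of the constants depends on $\omega$, on the partition of its boundary, or on $\mu$, $\alpha$ and $\beta$.
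\end{theorem}

\begin{proof}
Checking \eqref{eq:count} for one shift takes $O(NJ)$ operations. By Lemma~\ref{lem:shift}, one of $O(J)$ independent shifts passes with high probability. Then assemble the matrices $\bB_j$, $\bL$ and $\bM$, and apply Theorem~\ref{th:chol}. The total cost is $\tO(N)$. Since $2^J\ge2N$, the probability of a failure can be kept below $1/N$.

By Theorem~\ref{th:cycle}, the eigenvalues of $\bH_0\hS$ lie in $[1/(t_0^2\kappa_0),1]$, and $t_0^2\kappa_0\lesssim J^3$. A fixed number $O(J^{3/2})$ of Chebyshev iterations for $\hS$, preconditioned by $\bH_0$ and started from zero, therefore defines a symmetric matrix $\bH$ with $\frac12\hS^{-1}\preceq\bH\preceq\frac32\hS^{-1}$. Set
\[
\cH:=\diag\big(\bZ^{-\top}\bZ^{-1},\ \bG^{-\top}\bH\bG^{-1}\big).
\]
Item (ii) follows from Theorem~\ref{th:cycle}, and $\cH\simeq\cD^{-1}$ from \eqref{eq:equiv}.

The matrix $\bE:=\bS^{-1/2}\bB\bA^{-1/2}$ has norm at most $1$, and
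\begin{equation}\label{eq:ldl}
\cD^{-1/2}\cA\cD^{-1/2}=
\begin{pmatrix}\bI&0\\ \bE&\bI\end{pmatrix}
\begin{pmatrix}\bI&0\\0&-\bI\end{pmatrix}
\begin{pmatrix}\bI&\bE^\top\\0&\bI\end{pmatrix}.
\end{equation}
The triangular factors and their inverses have norm at most $2$, so the singular values of \eqref{eq:ldl} lie in $[1/4,4]$. Hence those of the symmetric matrix $\cH^{1/2}\cA\cH^{1/2}$ are $\simeq1$, which proves (i).

Let $\kappa$ be the ratio of the largest to the smallest absolute value of an eigenvalue of $\cH\cA$. After $2k$ iterations, MINRES has reduced the $\cH$-norm of the residual by at least the factor $2((\kappa-1)/(\kappa+1))^k$ \cite[Section 3.1]{Green}. By \eqref{eq:ldl} this norm is equivalent to the $\cD$-norm of the error. Starting from zero, $O(\log(1/\delta))$ iterations suffice, which proves (iii).
\end{proof}

\begin{remark}
For Stokes flow with $\mu=1$ and $\alpha=\beta=0$, the pressure is also obtained in $L^2(\omega)$. Every pressure index is joined to the ground by $O(N)$ edges of $\bM$ with weights $\gtrsim h^d$, and $|\omega|\le(\rho Nh)^d$. Hence $\|p\|_{L^2(\omega)}^2\lesssim N(\rho N)^d\|p\|_{\bS}^2$. This factor is absorbed by $O(J)$ additional iterations.
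\end{remark}

\subsection{Remarks on the implementation}

\begin{enumerate}
\item The matrices $\bW_j$, $\hS_j$ and $\bH_j$ are never formed. Besides $\cA$, only $\bZ$, $\bG$ and the $\bB_j$ are stored. No coarse mesh and no eigenvalue solver are needed.
\item The algorithm uses a value of $\gamma$ that satisfies \eqref{eq:W}. One value serves for all problems with given reference elements and shape regularity.
\item The powers of $J$ have not been optimized. The proofs give $O(J^8N_j)$ nonzeros for stage $j$ of the factorizations and $O(\rho NJ^9)$ operations for one W-cycle. The theorem is an asymptotic statement in exact arithmetic, and no numerical experiments are reported here.
\end{enumerate}

\section{The symmetric gradient and nearly incompressible elasticity}\label{sec:elast}

Let $\varepsilon(u):=\frac12(\nabla u+\nabla u^\top)$, and replace $a$ by
\[
a_\varepsilon(u,v):=\sum_T\int_T2\mu_T\,\varepsilon(u):\varepsilon(v)+\alpha_T\,u\cdot v .
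\]
The corresponding matrices are denoted by $\bA_\varepsilon$, $\bS_\varepsilon$, $\cA_\varepsilon$ and $\cD_\varepsilon$. With $\beta_T=1/\lambda_T$ this is the mixed formulation of linear elasticity. Any value $\lambda_T\in(0,\infty]$ is allowed in each element, that is, any Poisson's ratio in $(0,1/2]$.

\begin{theorem}[Symmetric gradient]\label{th:elast}
In addition to the hypotheses of Theorem~\ref{th:main}, let $K\ge1$ be a given number such that
\begin{equation}\label{eq:korn}
a(u,u)\le K\,a_\varepsilon(u,u)\qquad\text{for all }u\in X^d .
\end{equation}
With probability at least $1-1/N$, systems with matrix $\cA_\varepsilon$ can be solved to relative accuracy $\delta\le1/2$ in the $\cD_\varepsilon$-norm in $\tO(K\rho N\log(K/\delta))$ operations. If $\Gamma_N=\emptyset$ and $\mu>0$, one can take $K=\max_T\mu_T/\min_T\mu_T$, for every domain and all $\alpha$ and $\lambda$.
\end{theorem}

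\begin{proof}
We have $K^{-1}\bA\preceq\bA_\varepsilon\preceq2\bA$, hence $\frac12\bS\preceq\bS_\varepsilon\preceq K\bS$, and so
\[
\frac1{2K}\diag(\bA,K\bS)\preceq\cD_\varepsilon\preceq2\diag(\bA,K\bS).
\]
Divide the pressure block of $\cH$ by $K$. Identity \eqref{eq:ldl} also holds for $\cA_\varepsilon$ and $\cD_\varepsilon$, so the eigenvalues of the preconditioned matrix have absolute values $\gtrsim1/K$ and $\lesssim1$. The residual and error norms are equivalent within a factor $O(\sqrt K)$. MINRES therefore needs $O(K\log(K/\delta))$ iterations.

If $\Gamma_N=\emptyset$, extend $u$ by zero to $\R^d$. Two integrations by parts give
\[
2\|\varepsilon(u)\|_{L^2}^2=\|\nabla u\|_{L^2}^2+\|\dv u\|_{L^2}^2 ,
\]
which implies \eqref{eq:korn} with the stated value of $K$.
\end{proof}

\begin{remark}
A large contrast does not always make $K$ large. Since $\mu=\int_0^\infty\mathbf 1_{\{\mu>t\}}\,dt$, inequality \eqref{eq:korn} holds as soon as $\|\nabla u\|^2\le2K\|\varepsilon(u)\|^2$ on each set $\{\mu>t\}$. In the main test geometry of \cite{GS} these sets are a square and a union of six stiff layers, each clamped on one side. For the mixed discretizations considered here, $K$ is then bounded independently of the mesh size, of the stiffness of the layers and of Poisson's ratio. On the other hand, $K$ is large for slender parts with free boundaries and for floating stiff inclusions. Theorem~\ref{th:elast} gives no uniform bound in those cases.
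\end{remark}

\section{Conclusion}

On shape regular quasi-uniform meshes, locally stable discretizations of the Stokes--Brinkman equations \eqref{eq:pde} can be solved by a randomized algorithm in a nearly linear number of arithmetic operations, whatever the domain and the three coefficients. The same is true of clamped elasticity with bounded shear contrast, up to the incompressible limit. A small inf-sup constant is therefore not an obstacle to fast solution. The reason is that the divergence has approximations whose number of nonzeros is inversely proportional to their error, and a W-cycle can exploit exactly this trade-off.

Several questions are left open by this work. The first is whether the Korn constant in Theorem~\ref{th:elast} can be replaced by a condition at the scale of the mesh. Another is whether the factor $\rho$ can be removed when the viscosity is constant. Finally, the matrices $\bB_j$ are computed from the mesh. Finding them from the entries of $\cA$ alone would be the main step towards a method that is fully algebraic in the sense of \cite{GS}.

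\end{document}
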